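\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{Def}{Definition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dis}{\mathbf{d}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\md}{\mathbf{m}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Lower Bounds for the Variance Modulation of Nonsticky Means on Tree Spaces and CAT(0) Polyhedral Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
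\maketitle

\begin{abstract}
On a spider, sample Fr\'echet means of a square integrable random variable either fluctuate at the rate $1/\sqrt n$ or eventually coincide with the population mean. We show that there is a third regime from dimension three on, and we determine its extent. On a locally finite CAT(0) Euclidean polyhedral complex of dimension $d\geq 2$, the variance modulation of a square integrable random variable with nonsticky mean is at least of order $n^{1-2^{d-2}}$. On BHV tree spaces and locally finite CAT(0) cube complexes it is at least of order $1/n$, whatever the finite dimension. Both bounds are sharp, and all intermediate exponents occur on suitable spaces. For a distribution on three trees with five taxa, the sample mean converges at the rate $1/n$ with a $\chi^2$ limit. Perturbations with a fully resolved mean are finite sample sticky of level $1-O(1/N)$, with basis $N$ and every scale.
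\end{abstract}

\section{Introduction to Rates Between $1/\sqrt n$ and Stickiness}

Phylogenetic trees and other data with a varying combinatorial structure are often modeled on spaces glued from Euclidean pieces. If such a space $(Q,\dis)$ is a \emph{Hadamard space}, i.e.\ complete and CAT(0), then a square integrable random variable $X$ and independent copies $X_1,X_2,\ldots$ have unique \emph{Fr\'echet means}
$$\mu=\argmin_{p\in Q}\E[\dis^2(X,p)]\,,\qquad \mu_n=\argmin_{p\in Q}\sum_{j=1}^n\dis^2(X_j,p)\,,$$
see \citet{Sturm2003}. Singularities can make $\mu_n$ much more concentrated than a Euclidean average. The following notions, due to \citet{Pennec2019}, \citet{Hotz2013} and \citet{Ulmer2023}, respectively, describe this effect.

\begin{Def}
Let $X$ be square integrable and not a.s.\ constant. Its \emph{variance modulation} is
$$\md=\frac{n\,\E[\dis^2(\mu_n,\mu)]}{\E[\dis^2(X,\mu)]}\,.$$
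The mean is \emph{sticky} if, a.s., $\mu_n=\mu$ for all large $n$, and \emph{nonsticky} otherwise. In the nonsticky case, $X$ is \emph{finite sample sticky of level $\rho\in(0,1)$ with scale $l \geq 2$ and basis $N$} if $0<\md<1-\rho$ whenever $N\leq n\leq N^l$.
\end{Def}

Thus stickiness refers to the point $\mu$ and not to a stratum, and the boundary case that \citet{Hotz2013} call partly sticky counts as nonsticky.

\citet[Theorem 8]{Ulmer2023} give a criterion for finite sample stickiness on spiders, with a level that is always below $1/2$. They also remark that nonsticky means appear to retain the Euclidean rate $1/\sqrt n$ asymptotically. Their motivation is the BHV space $\cT_K$ of rooted trees with $K$ taxa \citep{BHV2001}, which has dimension $K-2$ and is a spider for $K=3$. We ask how small the modulation of a nonsticky mean can be in higher dimension, and so how high the level can be. For square integrable $X$ on a locally finite CAT(0) complex of Euclidean polyhedra of finite dimension $d$, the answers are as follows.

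\begin{enumerate}[(i)]
\item A nonsticky mean satisfies, for all $n$ and some $c>0$ depending on $X$,
$$\md\geq c\quad(d\leq 2)\,,\qquad \md\geq c\,n^{1-2^{d-2}}\quad(d\geq 3)\,.$$
On tree spaces and cube complexes also $\md\geq c/n$. In contrast, the modulation of a bounded variable with sticky mean decays exponentially (Theorem \ref{th:gap}).
\item For $d\geq 3$, every $\alpha\in[0,2^{d-2}-1]$ occurs as $\md\asymp n^{-\alpha}$ on some complex of dimension at most $d$. Every $\alpha\in[0,1]$ occurs on each $\cT_K$ with $K\geq 5$ (Theorem \ref{th:all}). In the examples with $\alpha>0$ the mean is the apex of a cone.
\item Fully resolved means on $\cT_5$ can be finite sample sticky of level $1-O(1/N)$ with basis $N$ and every scale (Theorem \ref{th:three}). This matches a nonasymptotic lower bound whose constant involves only the first two moments and the edge length ratios of the mean tree (Theorem \ref{th:explicit}).
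\end{enumerate}

Central limit theorems with the scaling $\sqrt n$ are known on open books, planar cones, tree and orthant spaces, and smoothly stratified spaces, see \citet{Hotz2013,Kale2015,BLO2013,BardenLe2018,MMT2023}. At this scaling the examples in (ii) with $\alpha>0$ have a degenerate limit and look like sticky means. Closest to our question are \citet{Flavors2023}, who relate stickiness to vanishing modulation and to directional derivatives of the Fr\'echet function, in part under a \emph{pull condition}. In the notation below, this condition says that no $\ip{v}{\log_\mu X}$ with $|v|=1$ vanishes a.s. Under it, the alternative between stickiness and the rate $1/\sqrt n$ is not new, and our results describe what happens without it. Precise exponential asymptotics for sticky means on open books are due to \citet{Jaffe2026}. \citet{Schoetz2025} obtains rates faster than $1/\sqrt n$ for power means with an exponent below two, whereas we keep the squared distance. Slower rates are the subject of smeariness \citep{EH2019}.

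Our lower bound passes repeatedly from a cone to the tangent cone at one of its rays. This device is taken from the limit logarithms of \citet{BardenLe2018} and the tangential collapse used by \citet{MMT2023}. We show that each such step costs at most a square, and that this cost can be realized. A similar doubling of exponents is familiar from error bounds for linear matrix inequalities \citep{JSturm2000}.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $c\,b_n\leq a_n\leq C\,b_n$ for all large $n$, a bar denotes the average over the sample, and $s_+=\max\{s,0\}$.

\section{Model Spaces: Polyhedral Complexes and Their Cones}

The standard facts used in this section can be found in \citet[Chapters I.5, I.7, II.1, II.3 and II.5]{BH1999}.

\begin{Def}
A \emph{polyhedral space} is a Hadamard space that is a locally finite, finite dimensional complex of convex Euclidean polyhedra, possibly unbounded, with the intrinsic metric. It is a \emph{polyhedral cone} if it is the Euclidean cone over a finite spherical complex, its \emph{link}. It is an \emph{orthant space} if it is a union of coordinate orthants, of any dimensions, in some $[0,\infty)^M$. We call it \emph{cubical} if it is an orthant space or a cube complex.
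\end{Def}

Spiders and BHV spaces are orthant spaces. The tangent cone $T_pQ$ of a polyhedral space is a polyhedral cone of no larger dimension, and it is an orthant space if $Q$ is cubical. The map $\log_p:Q\to T_pQ$ assigns to $x$ the initial velocity of the geodesic $[0,1]\to Q$ from $p$ to $x$. For some $r\in(0,1]$ it maps the closed ball of radius $r$ about $p$ isometrically onto the corresponding ball about the apex. We call such an $r$ a \emph{conical radius} at $p$.

On a polyhedral cone $\cC$ with apex $\bo$ let $|x|=\dis(x,\bo)$, identify the link with the set of unit vectors, and put
$$\ip{u}{x}=\tfrac12\left(|u|^2+|x|^2-\dis^2(u,x)\right)=|u|\,|x|\cos\angle(u,x)\,.$$
Here the angle is the distance in the link, truncated at $\pi$. Since $\ip{u}{x}=|x|\lim_{s\to\infty}(s|x|-\dis(u,sx))$, the function $u\mapsto\ip{u}{x}$ is $|x|$-Lipschitz and concave along geodesics. A map between cones that preserves norms and does not increase distances does not decrease $\ip{\cdot}{\cdot}$.

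\begin{Def}
For a distribution $P$ on $\cC$ with finite second moment, the \emph{folded moment} in direction $u$ and its maximum are
$$\eta_P(u)=\int\ip{u}{x}\,dP(x)\,,\qquad h(P)=\max_{|u|\leq 1}\eta_P(u)\geq 0\,.$$
We write $\eta$ if $P$ is the law of $X$, and $\eta_n,h_n$ if it is the empirical distribution of $X_1,\ldots,X_n$.
\end{Def}

On a spider these are the folded moments of \citet{Hotz2013}. Up to a constant, the Fr\'echet function of $P$ is $|u|^2-2\eta_P(u)$. Hence the mean of $P$ is $h(P)u$ for a maximizer $u$, and in particular $h_n=|\mu_n|$.

\begin{Lem}\label{lem:local}
If $u$ is a local maximizer of $\eta_P$ on the link and $\eta_P(u)\geq 0$, then $h(P)=\eta_P(u)$ and $P$ has the mean $\eta_P(u)\,u$.
\end{Lem}

\begin{proof}
The function $\eta_P-\eta_P(u)|\cdot|$ is concave and positively homogeneous, with the local maximum $0$ at $u$. So it is nonpositive everywhere.
\end{proof}

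\begin{Lem}\label{lem:compare}
Let $r$ be a conical radius at a point $p$ of a polyhedral space, and write $\tilde x=\log_px$. Then
$$0\leq\dis^2(u,x)-\dis^2(\tilde u,\tilde x)\leq\frac{|\tilde u|^2\,|\tilde x|}{r}\,,$$
where the first inequality holds for all $u,x$, and the second if $|\tilde u|\leq r$.
\end{Lem}

\begin{proof}
The first inequality is the CAT(0) law of cosines. For the second we may assume $D=|\tilde x|>r$, since otherwise the two distances agree. Let $y$ be the point at distance $r$ from $p$ on the geodesic to $x$. Then $\dis^2(u,y)=|\tilde u|^2-2r\ip{\tilde u}{\tilde x}/D+r^2$, and by Cauchy--Schwarz
\begin{align*}
\dis^2(u,x)\leq\big(\dis(u,y)+D-r\big)^2&\leq D\left(\frac{\dis^2(u,y)}{r}+D-r\right)\\
&=D^2-2\ip{\tilde u}{\tilde x}+\frac{D}{r}|\tilde u|^2\,.\qedhere
\end{align*}
\end{proof}

\begin{Cor}\label{cor:tangent}
Let $P$ have finite second moment and mean $b$, let $\tilde P$ be its image under $\log_p$, and let $A=1+r^{-1}\int\dis(p,x)\,dP(x)$. Then
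$$\frac{h(\tilde P)}{2A}\leq\dis(p,b)\leq 2h(\tilde P)\,.$$
\end{Cor}

\begin{proof}
Let $\cF$ be the Fr\'echet function of $P$ and $h=h(\tilde P)$. The first inequality of Lemma \ref{lem:compare} gives
$$0\leq\cF(p)-\cF(b)\leq 2h\,\dis(p,b)-\dis^2(p,b)\,,$$
which proves the upper bound. If $h>0$, take $\tilde u$ of length $h/A\leq r$ in a maximizing direction. The second inequality gives $\cF(p)-\cF(b)\geq\cF(p)-\cF(u)\geq h^2/A$. Together with the display this proves the lower bound.
\end{proof}

Next we generalize the folding maps of the spider. For a unit vector $v\in\cC$ we have $T_v\cC=\R\times\cC_v$. The first factor is radial, and $\cC_v$, the tangent cone of the link at $v$, is a polyhedral cone of smaller dimension than $\cC$. Let $\Pi x\in\cC_v$ have length $|x|\sin\angle(v,x)$ and, if this is positive, the direction of the geodesic in the link from $v$ to $x/|x|$. The \emph{folding map}
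$$F_v:\cC\to\R\times\cC_v\,,\qquad F_v(x)=\big(\ip{v}{x},\Pi x\big)$$
is positively homogeneous and preserves norms. Two rays at an angle below $\pi$ bound a flat sector, and at the angle $\pi$ geodesics pass through the apex. Therefore
\begin{equation}\label{eq:log}
\log_vx=\big(\ip{v}{x}-1,\Pi x\big)\,.
\end{equation}

\begin{Lem}\label{lem:fold}
Let $r$ be a conical radius at $v$. For all $x\in\cC$ and $\dis(u,v)\leq r$,
\begin{equation}\label{eq:fold}
\ip{u}{x}\geq\ip{F_v(u)}{F_v(x)}-\frac{\dis^2(u,v)\,|x|}{2r}\,.
\end{equation}
If $\ip{v}{x}=0$ for $P$-almost all $x$, and $P^v$ is the image of $P$ under $\Pi$, then
\begin{equation}\label{eq:square}
h(P)\leq h(P^v)\,,\qquad 2h(P)\geq s\,h(P^v)-\frac{s^2}{2r}\int|x|\,dP(x)\quad(0\leq s\leq r)\,.
\end{equation}
In particular, $h(P)=0$ if and only if $h(P^v)=0$. If moreover $\dim\cC\leq 2$, then $h(P)\geq c\,h(P^v)$ with $c>0$ depending only on $\cC$ and $v$.
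\end{Lem}

\begin{proof}
By (\ref{eq:log}), $F_v$ and $\log_v$ differ by a translation. So Lemma \ref{lem:compare} states that $\ip{F_v(u)}{F_v(x)}-\ip{u}{x}$ is always nonnegative, and at most $\dis^2(u,v)\,\dis(v,x)/(2r)$ if $\dis(u,v)\leq r$. Replace $x$ by $tx$, divide by $t$ and let $t\to\infty$ to obtain (\ref{eq:fold}).

If $\ip{v}{x}=0$, then $\ip{u}{x}\leq\ip{F_v(u)}{F_v(x)}=\ip{\Pi u}{\Pi x}$. As $|\Pi u|\leq|u|$, this gives $h(P)\leq h(P^v)$. Now let $w$ attain $h(P^v)$ and choose $u$ with $F_v(u)=(1,sw)$. Then $\dis(u,v)\leq s$ and $|u|\leq 2$, and integrating (\ref{eq:fold}) gives the second inequality in (\ref{eq:square}). Taking $s$ small yields the equivalence.

If $\dim\cC\leq 2$, the link is a finite metric graph without cycles shorter than $2\pi$. Fix $\theta\in(0,\pi/2)$ smaller than the distance from $v$ to every vertex other than $v$. For a unit vector $w\in\cC_v$ let $u$ be the point of the link at distance $\theta$ from $v$ in direction $w$. A point $x$ of the link at distance $\pi/2$ from $v$ has distance $\pi/2-\theta$ from $u$ if $\Pi x=w$. Otherwise the path from $u$ via $v$ to $x$ does not backtrack and has length $\pi/2+\theta<\pi$, so it is shortest. In both cases $\ip{u}{x}=\sin\theta\,\ip{w}{\Pi x}$, and $c=\sin\theta$ suffices.
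\end{proof}

\section{Bounding the Modulation from Below}

We need two standard probabilistic facts.

\begin{Lem}\label{lem:tools}
\begin{enumerate}[(a)]
\item For independent copies of a centered Euclidean random vector $G$ we have $\E|\bar G|\geq\E|G|/\sqrt{12n}$.
\item Let $X$ be square integrable on a polyhedral cone, and let $\eta<0$ on a compact subset $W$ of the link. Then, a.s., $\eta_n<0$ on $W$ for all large $n$. If $X$ is bounded, this fails at sample size $n$ with probability at most $Ce^{-cn}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) For independent random signs $\epsilon_j$ and fixed vectors $a_j$, the sum $S=\sum\epsilon_ja_j$ satisfies $\E|S|^4\leq 3(\E|S|^2)^2$, so $\E|S|\geq(\E|S|^2/3)^{1/2}$ by H\"older's inequality. By symmetrization,
$$2\,\E\Big|\sum G_j\Big|\geq\E\Big|\sum\epsilon_jG_j\Big|\geq\E\Big(\tfrac13\sum|G_j|^2\Big)^{1/2}\geq\sqrt{n/3}\;\E|G|\,.$$
(b) The function $\eta_n$ is Lipschitz with constant $\overline{|X|}$. Apply the strong law, respectively Hoeffding's inequality, on a sufficiently fine finite net of $W$.
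\end{proof}

To a polyhedral space of dimension at most $d$ we assign the exponent
\begin{equation}\label{eq:q}
q=\begin{cases}1&\text{if }d\leq 2\,,\\ 2&\text{if $d\geq 3$ and the space is cubical}\,,\\ 2^{d-2}&\text{otherwise}\,.\end{cases}
\end{equation}

\begin{Lem}\label{lem:cone}
Let $X$ be square integrable with mean $\bo$ on a polyhedral cone $\cC$ with exponent $q$. Then exactly one of the following holds.
\begin{enumerate}
\item[(S)] A.s., $h_n=0$ for all large $n$. If $X$ is bounded, $\Prb\{h_n>0\}\leq Ce^{-cn}$.
\item[(N)] A.s., $h_n>0$ infinitely often, and $\E h_n\geq c\,n^{-q/2}$ for all $n$.
\end{enumerate}
\end{Lem}

\begin{proof}
The alternatives exclude each other. We use induction on the dimension, dimension zero being trivial. By hypothesis $\eta\leq 0$. If $\eta<0$ on the link, then (S) holds by Lemma \ref{lem:tools}(b). So let $v$ be a unit vector with $\eta(v)=0$.

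If $\ip{v}{X}$ is not a.s.\ zero, then $n\eta_n(v)$ is a nontrivial centered random walk, so it is positive infinitely often. Moreover, by Lemma \ref{lem:tools}(a),
\begin{equation}\label{eq:rootn}
\E h_n\geq\E[\eta_n(v)_+]=\tfrac12\E|\eta_n(v)|\geq c/\sqrt n\,.
\end{equation}
Thus (N) holds.

From now on let $\ip{v}{X}=0$ a.s., and denote by $h_n^v$ the analog of $h_n$ for $\Pi X$ on $\cC_v$. By Lemma \ref{lem:fold}, $\Pi X$ has mean $\bo$, and $h_n=0$ if and only if $h^v_n=0$. If $\Pi X$ satisfies (S), then so does $X$. Suppose that it satisfies (N) with exponent $q'$. Apply (\ref{eq:square}) to the empirical distribution with $s=r\,\E h_n^v/\E|X|\leq r$ and take expectations. This gives
\begin{equation}\label{eq:step}
\E h_n\geq\frac{r\,(\E h^v_n)^2}{4\,\E|X|}\,.
\end{equation}
So $X$ satisfies (N) with exponent $2q'$. If $\dim\cC\leq 2$, it does so with exponent $q'$, by the last assertion of Lemma \ref{lem:fold}. This proves the lemma with $q=1$ for $d\leq 2$ and $q=2^{d-2}$ for $d\geq 3$.

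It remains to show, by the same induction, that $q=2$ suffices for orthant spaces. Only the case $\ip{v}{X}=0$ a.s.\ needs a new argument. Let $v$ lie in the relative interior of the orthant $\sigma$, of dimension $k\geq 1$. The orthants containing $\sigma$ form a product $[0,\infty)^k\times\cC_\sigma$, where $\cC_\sigma$ is an orthant space of smaller dimension than $\cC$. Then $T_v\cC=\R^k\times\cC_\sigma$ and $\cC_v=\R^{k-1}\times\cC_\sigma$, and accordingly we write $\Pi X=(G,Y)$. Both components have mean zero. If $G$ is not a.s.\ zero, then $h_n^v\geq|\bar G|$ shows that $\Pi X$ satisfies (N) with exponent $1$. By (\ref{eq:step}), $X$ satisfies it with exponent $2$.

If $G=0$ a.s., then (\ref{eq:log}) reads $\log_vX=(-v,Y)\in\R^k\times\cC_\sigma$. The set $(0,\infty)^k\times\cC_\sigma$ is open in $\cC$ and locally carries the product metric. As long as the geodesic from $v$ to $X$ stays in this set, both of its components are geodesics. The first is a straight line, and the second is a ray because it starts at the apex. So the geodesic is $t\mapsto((1-t)v,tY)$, it does not leave the set before $t=1$, and $X=(0,Y)$. The inclusion of $\cC_\sigma$ in $\cC$ preserves norms and does not increase distances. Hence $h_n\geq h_n^v$, and equality holds by (\ref{eq:square}). The induction hypothesis for $Y$ on $\cC_\sigma$ now gives the assertion, with no loss in the exponent.
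\end{proof}

\begin{Th}\label{th:gap}
Let $X$ be square integrable and not a.s.\ constant on a polyhedral space with exponent $q$ as in (\ref{eq:q}). There are constants $c,C>0$, depending on $X$, such that the following hold.
\begin{enumerate}[(a)]
\item If the mean is nonsticky, then $\md\geq c\,n^{1-q}$ for all $n\in\N$. In particular, finite sample stickiness with basis $N$ has a level below $1-cN^{1-q}$.
\item If the mean is sticky and $X$ is bounded, then $\md\leq Ce^{-cn}$ for all $n\in\N$.
\end{enumerate}
\end{Th}

\begin{proof}
Use Corollary \ref{cor:tangent} with $p=\mu$. Applied to the law of $X$, it shows that $\log_\mu X$ has mean $\bo$. Applied to the empirical distribution, it gives
$$\frac{h_n}{2A_n}\leq\dis(\mu_n,\mu)\leq 2h_n\,,$$
where $h_n$ refers to $\log_\mu X$ and $A_n=1+\overline{\dis(X,\mu)}/r$. So the mean is sticky in case (S) of Lemma \ref{lem:cone} and nonsticky in case (N). Since $h_n$ is bounded if $X$ is, (b) follows. In case (N), Cauchy--Schwarz yields
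$$c\,n^{-q}\leq(\E h_n)^2\leq 4\,\E[A_n^2]\;\E[\dis^2(\mu_n,\mu)]\,,$$
and $\E[A_n^2]\leq\E[A_1^2]<\infty$. This proves (a).
\end{proof}

Under the pull condition, (\ref{eq:rootn}) gives (a) with $q=1$. So faster polynomial rates require special distributions. At finite sample sizes, however, they also affect nearby distributions whose mean is a regular point. For such means the next bound is explicit, and it does not deteriorate when the mean approaches the star tree along a ray.

\begin{Th}\label{th:explicit}
Let $X$ be square integrable and not a.s.\ constant on an orthant space. Suppose that $\mu$ lies in the interior of a maximal orthant, and let $\lambda>0$ be the smallest coordinate of $\mu/|\mu|$ in this orthant. Then, for all $n\in\N$,
$$\md\geq\frac{\lambda^2\,\big(\E[\dis(X,\mu)]\big)^4}{96^2\,(\E|X|)^2\;\E[\dis^2(X,\mu)]}\cdot\frac1n\,.$$
\end{Th}

\begin{proof}
At $v=\mu/|\mu|$ the tangent cone is the Euclidean space spanned by the orthant, $\lambda$ is a conical radius, and $F_v$ is the identity on the orthant. By (\ref{eq:log}) and scaling, $G=F_v(X)-\mu$ equals $\log_\mu X$. So $|G|=\dis(X,\mu)$, and $G$ is centered by Corollary \ref{cor:tangent}.

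Let $0\leq s\leq\lambda$ and $u=v+sw$, where $w$ is a unit vector with $w\cdot\bar G=|\bar G|$. Then $|u|\leq 2$ and $|u|\leq(1+|u|^2)/2=u\cdot v+s^2/2$. With (\ref{eq:fold}) we obtain
\begin{align*}
|\mu_n|\,|u|\geq\eta_n(u)&\geq u\cdot(\mu+\bar G)-\frac{s^2}{2\lambda}\overline{|X|}\\
&\geq|\mu|\,|u|+v\cdot\bar G+s|\bar G|-\frac{s^2}{2}\Big(|\mu|+\frac{\overline{|X|}}{\lambda}\Big)\,.
\end{align*}
Since $|\mu|\leq\E|X|$ and $\lambda\leq 1$, taking expectations gives
$$2\,\E[\dis(\mu_n,\mu)]\geq s\,\E|\bar G|-s^2\,\E|X|/\lambda\,.$$
Choose $s=\lambda\,\E|\bar G|/(2\E|X|)$, which is at most $\lambda$ because $\E|G|\leq 2\E|X|$. By Lemma \ref{lem:tools}(a),
$$\E[\dis(\mu_n,\mu)]\geq\frac{\lambda\,(\E|\bar G|)^2}{8\,\E|X|}\geq\frac{\lambda\,(\E|G|)^2}{96\,n\,\E|X|}\,,$$
and Jensen's inequality completes the proof.
\end{proof}

\section{Examples and Sharpness}

We begin on $\cT_5$, with taxa $1,\ldots,5$ and root $6$. An internal edge is named by one side of the split it induces, and a tree is written as a nonnegative combination of compatible edges. With indices modulo $3$, consider
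$$\begin{array}{c|ccc}
i&e_i&f_i&g_i\\\hline
1&\{1,2\}&\{3,4,5\}&\{3,5\}\\
2&\{3,4\}&\{5,6,1\}&\{5,1\}\\
3&\{5,6\}&\{1,2,3\}&\{1,3\}
\end{array}$$
The edges in each row are compatible, and so are $e_1,e_2,e_3$. We identify the orthant of the latter with $[0,\infty)^3$, and put $\one=e_1+e_2+e_3$ and $V=\{\xi\in\R^3:\xi_1+\xi_2+\xi_3=0\}$. For $u$ in the interior of this orthant define $R_i>0$ and $|\varphi_i|<\pi/4$ by
$$(u_{i+1},u_{i+2})=R_i\big(\cos(\tfrac\pi4+\varphi_i),\sin(\tfrac\pi4+\varphi_i)\big)\,.$$
For $L\geq 0$ and $|\tau|\leq\pi/4$, the tree $x=Le_i+\cos(\frac\pi4-\tau)f_i+\sin(\frac\pi4-\tau)g_i$ satisfies
\begin{equation}\label{eq:tree}
\ip{u}{x}=Lu_i-R_i\cos\big((\tau-\varphi_i)_+\big)\,.
\end{equation}
Indeed, the trees compatible with $e_i$ form a convex subset $[0,\infty)\times\cT_4$, and the link of $\cT_4$ is the Petersen graph with arcs of length $\pi/2$, see \citet{BHV2001,OwenProvan2011}. The only compatible pair with one member in $\{e_{i+1},e_{i+2}\}$ and one in $\{f_i,g_i\}$ is $(e_{i+1},f_i)$. The path via this arc between the $\cT_4$-components of $u$ and $x$ has length $(\frac\pi4+\varphi_i)+\frac\pi2+(\frac\pi4-\tau)$, and every path avoiding it has length at least $\pi$. So the angle between the components is $\pi-(\tau-\varphi_i)_+$, which gives (\ref{eq:tree}).

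\begin{Th}\label{th:three}
For $t\geq 0$ let $X^t$ be uniformly distributed on the three trees $(\sqrt2+3t)e_i+g_i\in\cT_5$. There are absolute constants $t_0,c,C>0$ such that for $0\leq t\leq t_0$ the mean is $\mu=t\one$, it is nonsticky, and
$$\frac cn\leq\md\leq C\Big(\frac1n+t^2\Big)\quad\text{for all }n\in\N\,.$$
\begin{enumerate}[(a)]
\item If $N>3C$ and $0<t\leq\min\{t_0,N^{-1/2}\}$, then the mean is fully resolved, and $X^t$ is finite sample sticky of level $1-3C/N$ with basis $N$ and every scale.
\item For $t=0$ we have $n\,\md\to4$, and $n\mu_n$ converges in distribution to $Z\,\one/\sqrt2$, where $Z$ is $\chi^2$ distributed with two degrees of freedom.
\end{enumerate}
\end{Th}

\begin{proof}
Let $P$ give the three trees the weights $\frac13+\delta_i$ with $\delta\in V$, and let $u=\one+\xi$ with small $\xi\in V$. By (\ref{eq:tree}) with $\tau=-\pi/4$,
$$H(\xi,\delta,t):=\frac{\eta_P(u)}{|u|}=\frac{1}{\sqrt{3+|\xi|^2}}\sum_{i=1}^3\Big(\frac13+\delta_i\Big)\Big((\sqrt2+3t)u_i-R_i\Big)\,.$$
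This expression is smooth near the origin. We have
$$\sqrt2u_i-R_i=\frac{3\xi_i}{\sqrt2}-\frac{(\xi_{i+1}-\xi_{i+2})^2}{4\sqrt2}+O(|\xi|^3)$$
and $\sum_i(\xi_{i+1}-\xi_{i+2})^2=3|\xi|^2$. Hence
$$\sqrt3\,H=3t+\frac{3}{\sqrt2}\,\delta\cdot\xi-\frac{|\xi|^2}{4\sqrt2}+O\big((|\xi|+|\delta|+t)(|\xi|^2+|\delta|^2)\big)\,.$$
In particular $\nabla_\xi H(0,0,t)=0$, and the Hessian in $\xi$ is negative definite at the origin. For small $\delta$ and $t$, the implicit function theorem thus provides a local maximizer $\xi=6\delta+O(|\delta|(|\delta|+t))$. At this point
$$\sqrt3\,H=3t+\frac{9}{\sqrt2}|\delta|^2\big(1+O(|\delta|+t)\big)\geq0\,.$$
By Lemma \ref{lem:local}, the mean of $P$ is
\begin{equation}\label{eq:mean}
\Big(t+\frac{3}{\sqrt2}|\delta|^2\big(1+O(|\delta|+t)\big)\Big)\big(\one+O(|\delta|)\big)\,.
\end{equation}
Taking $\delta=0$ gives $\mu=t\one$. Taking for $\frac13+\delta$ the relative frequencies in the sample gives
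$$\dis(\mu_n,\mu)\leq C\big(|\delta|^2+t|\delta|\big)\,,$$
first for small $\delta$ and then, by boundedness, for all $\delta$. All moments of $\sqrt n\,|\delta|$ are bounded in $n$, which yields the upper bound for $\md$.

The lower bound for $t>0$ is Theorem \ref{th:explicit}, since $\lambda=1/\sqrt3$, $\dis(X^t,\mu)\geq1$, and $|X^t|$ is bounded for $t\leq t_0$. It extends to $t=0$ because Fr\'echet means depend continuously on the data \citep[Theorem 6.3]{Sturm2003}. By Theorem \ref{th:gap}(b) the mean is nonsticky, and (a) follows.

Finally, Pearson's statistic $3n|\delta|^2$ converges in distribution to $Z$, so (\ref{eq:mean}) gives the limit law in (b). By the moment bounds above, all moments of $n|\mu_n|$ converge as well. As $\E[Z^2]=8$ and $|X^0|^2=3$, we obtain $n\,\md\to\frac32\cdot\frac83=4$.
\end{proof}

\begin{Def}
A random variable on a polyhedral cone has \emph{order} $\gamma$ if it is bounded, has mean $\bo$ and an atom different from $\bo$, and satisfies $(\E[h_n^k])^{1/k}\asymp n^{-\gamma/2}$ for every $k\geq1$.
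\end{Def}

Such a variable has $\md\asymp n^{1-\gamma}$, and so its mean is nonsticky by Theorem \ref{th:gap}(b). The preceding proof shows that $X^0$ has order $2$. There, the quadratic term in $\xi$ is present arbitrarily close to $\one$. Smaller orders arise if it sets in only at a random distance.

\begin{Lem}\label{lem:between}
For every $\gamma\in(1,2)$ there is a random variable of order $\gamma$ on $\cT_5$.
\end{Lem}

\begin{proof}
Define $\beta>0$ by $\gamma=1+1/(1+\beta)$. Let $I$ and $U$ be independent and uniform on $\{1,2,3\}$ and $[0,1]$, let $\tau=\min\{U^{1/\beta},1/2\}$, and put
$$X=\sqrt2\cos(\tau)\,e_I+\cos(\tfrac\pi4-\tau)f_I+\sin(\tfrac\pi4-\tau)g_I\,.$$
Then $X$ is bounded and has atoms corresponding to $\tau=1/2$. Note that $\sqrt2R_i\cos\varphi_i=u_{i+1}+u_{i+2}$ and $\sqrt2R_i\sin\varphi_i=u_{i+2}-u_{i+1}$. So (\ref{eq:tree}) becomes $\ip{u}{X}=G\cdot u-\Delta(u)$, with
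\begin{align*}
G\cdot u&=\frac{\cos\tau}{\sqrt2}(2u_I-u_{I+1}-u_{I+2})+\frac{\sin\tau}{\sqrt2}(u_{I+1}-u_{I+2})\,,\\
\Delta(u)&=R_I\Big(1-\cos\big((\varphi_I-\tau)_+\big)\Big)\geq0\,.
\end{align*}
The vector $G$ is bounded and nonzero, lies in $V$, and is centered, as averaging over $I$ shows. Thus $\eta\leq0$ near $\one$, and $\eta(\one)=\eta_n(\one)=0$. By Lemma \ref{lem:local}, $X$ has mean $\bo$.

Consider $u=\one+\xi$ with $\xi\in V$ and $|\xi|\leq1/2$. Then $1\leq R_i\leq|u|\leq2$. The three differences $\xi_{i+2}-\xi_{i+1}$ sum to zero and their squares sum to $3|\xi|^2$, so
\begin{equation}\label{eq:phi}
c\,|\xi|\leq\max_i\varphi_i\leq C\,|\xi|\,.
\end{equation}
Let $n$ be large and define $\theta$ by $\theta^{1+\beta}=n^{-1/2}$, so that $\theta/\sqrt n=n^{-\gamma/2}$.

For the lower bound, fix a unit vector $w\in V$ such that $G\cdot w$ is not a.s.\ zero, and let $\xi=\kappa\theta w$ with $0<\kappa\leq1$. Then
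$$2h_n\geq\max_\pm\eta_n(\one\pm\xi)\geq|\bar G\cdot\xi|-\bar\Delta(\one+\xi)-\bar\Delta(\one-\xi)\,.$$
By (\ref{eq:phi}), $\E[\Delta(\one\pm\xi)]\leq C|\xi|^2\,\Prb\{\tau\leq C|\xi|\}\leq C|\xi|^{2+\beta}$. With Lemma \ref{lem:tools}(a) this gives $2\E h_n\geq(c\kappa-C\kappa^{2+\beta})\,\theta/\sqrt n$, and we fix $\kappa$ so small that the bracket is positive.

For the upper bound, consider the event that, for each $i$, at least $n\theta^\beta/6$ observations have $I=i$ and $\tau\leq\theta$. By Chernoff's bound it fails with probability at most $3e^{-n\theta^\beta/24}\leq3e^{-\sqrt n/24}$. On this event, (\ref{eq:phi}) yields constants $c_1,c_2>0$ with
\begin{equation}\label{eq:penalty}
\eta_n(\one+\xi)\leq|\bar G|\,|\xi|-c_1\theta^\beta\,(|\xi|-c_2\theta)_+^2\qquad(|\xi|\leq1/2)\,.
\end{equation}
Suppose also that $|\bar G|<c_1\theta^\beta/8$. By Hoeffding's inequality this fails with probability at most $C\exp(-cn\theta^{2\beta})=C\exp(-c\theta^{-2})$. Since $c_2\theta\leq1/4$ for large $n$, the right hand side of (\ref{eq:penalty}) is then negative for $|\xi|=1/2$. So $\eta_n(u)/|u|$ has a nonnegative maximum in the interior of the disk. By Lemma \ref{lem:local} this maximum is $h_n$, and maximizing (\ref{eq:penalty}) over $|\xi|$ gives
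$$h_n\leq c_2\theta\,|\bar G|+\frac{|\bar G|^2}{4c_1\theta^\beta}\leq\frac{C\theta}{\sqrt n}\big(\sqrt n\,|\bar G|+n|\bar G|^2\big)\,.$$
All moments of $\sqrt n\,|\bar G|$ are bounded in $n$. On the excluded events $h_n$ is bounded, and their probability decays faster than any power of $n$. Hence $\E[h_n^k]\leq Cn^{-k\gamma/2}$ for each $k$.
\end{proof}

The last construction shows that the square in (\ref{eq:step}) can occur in every further dimension.

\begin{Lem}\label{lem:double}
If $X$ has order $\gamma>1$ on a polyhedral cone $\cC$ of dimension $d$, then there is a random variable $X'$ of order $2\gamma$ on a polyhedral cone $\cC'$ of dimension $d+1$. It is the image of $X$ under an injective map.
\end{Lem}

\begin{proof}
Let $y\neq\bo$ be an atom of $X$, with mass $\nu$ and relative frequency $\nu_n$ in the sample. After scaling, $|y|=1$ and $|X|\leq M$ with $M\geq1$. In $\cD=[0,\infty)\times\cC$ consider the unit vector $z=(1,y)/\sqrt2$. Let $\cC'$ arise from $\cD$ by gluing a planar sector of angle $\pi/4$, along one of its boundary rays, to the ray through $z$. By Reshetnyak's theorem, gluing two CAT(0) spaces along a complete convex subset gives a CAT(0) space \citep[Theorem II.11.1]{BH1999}. After a subdivision making $z$ a vertex of the link, $\cC'$ is therefore a polyhedral cone. Its link is that of $\cD$ with an arc of length $\pi/4$ attached at $z$. Let $y'$ be the free end of this arc, and set
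$$X'=\begin{cases}y'&\text{if }X=y\,,\\(0,X)&\text{otherwise}\,.\end{cases}$$
Primes will mark quantities belonging to $X'$.

Mapping the new sector isometrically onto the flat sector of $\cD$ between $z$ and $(0,y)$, and fixing $\cD$, preserves norms, does not increase distances, and sends $X'$ to $(0,X)$. It follows that $\eta'\leq0$, so $X'$ has mean $\bo$. It also follows that
\begin{equation}\label{eq:fin}
\eta_n'\leq0\text{ on the new sector whenever }\eta_n(y)\leq0\,.
\end{equation}

Now let $u=(a,sw)\in\cD$ with $|w|=1$, $a,s\geq0$ and $a^2+s^2=1$. Put $\psi=\angle(w,y)$, $b=s\cos\psi=\ip{u}{(0,y)}$ and $\omega=\angle(u,z)$. Then $\sqrt2\cos\omega=a+b\geq-1$, so that $\omega\leq3\pi/4$, and
$$S:=\sqrt2\sin\omega=\sqrt{(a-b)^2+2s^2\sin^2\psi}\,.$$
Every path in the link from $u$ to $y'$ passes through $z$. Hence $\ip{u}{y'}=\cos(\omega+\frac\pi4)=(a+b-S)/2$, and
\begin{equation}\label{eq:double}
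\eta_n'(u)=s\,\eta_n(w)-\nu_n\Gamma\,,\qquad\Gamma=\frac{S-(a-b)}{2}\,.
\end{equation}
We use $S^2-(a-b)^2=2s^2\sin^2\psi$ and $|a-b|\leq S\leq\sqrt2$, and note that $a-b>1/3$ if $s\leq1/2$. This gives
\begin{equation}\label{eq:Gamma}
\Gamma\geq\tfrac13s^2\sin^2\psi\quad\text{for all }s\,,\qquad\Gamma\leq\tfrac32s^2\quad\text{for }s\leq\tfrac12\,.
\end{equation}
If $h_n>0$, choose a maximizing $w$ and $s=h_n/(3M)\leq1/3$ in (\ref{eq:double}). We obtain $h_n'\geq h_n^2/(6M)$, which is trivially true if $h_n=0$.

For the converse, let $W$ be the compact set of unit vectors $w\in\cC$ with $|\ip{w}{y}|\geq1/2$. For $w\in W$ the variable $\ip{w}{X}$ is not a.s.\ zero. So $\eta(w)=0$ would imply (\ref{eq:rootn}), contrary to $\gamma>1$. Thus $\eta<0$ on $W$. By Lemma \ref{lem:tools}(b) and Hoeffding's inequality, outside an event of exponentially small probability, $\eta_n<0$ on $W$ and $\nu_n\geq\nu/2$. In this case $\eta_n'\leq0$ on the new sector, by (\ref{eq:fin}) and $y\in W$, and (\ref{eq:double}) is nonpositive for $w\in W$. For $w\notin W$ we have $\sin^2\psi\geq3/4$, and (\ref{eq:Gamma}) gives
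$$\eta_n'(u)\leq s\,h_n-\frac{\nu s^2}{8}\leq\frac{2h_n^2}{\nu}\,.$$
So $h_n'\leq2h_n^2/\nu$ outside the exceptional event, and $h_n'\leq M$ on it. Together with the lower bound, $\E[(h_n')^k]\asymp\E[h_n^{2k}]\asymp n^{-k\gamma}$ for every $k\geq1$. As $X'$ is bounded and has the atom $y'$, it has order $2\gamma$.
\end{proof}

\begin{Th}\label{th:all}
Let $\alpha\geq0$. We say that $\alpha$ \emph{occurs} on a space if some square integrable random variable on it has a nonsticky mean with $\md\asymp n^{-\alpha}$.
\begin{enumerate}[(a)]
\item On $\cT_3$ and $\cT_4$, $\alpha$ occurs if and only if $\alpha=0$. On $\cT_K$ with $K\geq5$, it occurs if and only if $\alpha\leq1$.
\item For $d\geq2$, $\alpha$ occurs on some polyhedral space of dimension at most $d$ if and only if $\alpha\leq2^{d-2}-1$.
\end{enumerate}
All of these exponents are attained by bounded variables. For $K\geq5$ and for $d\geq3$, the largest is attained by a uniform distribution on three points.
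\end{Th}

\begin{proof}
Necessity is Theorem \ref{th:gap}(a). The exponent $\alpha=0$ is attained by any nonconstant variable on a geodesic segment. Theorem \ref{th:three} and Lemma \ref{lem:between} provide all orders in $(1,2]$ on $\cT_5$, and hence all $\alpha\in(0,1]$. Replacing one leaf by a fixed subtree embeds $\cT_5$ isometrically as a closed convex subset of $\cT_K$, which does not affect Fr\'echet means. This proves (a).

For (b) let $0<\alpha\leq2^{d-2}-1$ and write $1+\alpha=2^j\gamma$ with $\gamma\in(1,2]$ and an integer $0\leq j\leq d-3$. Start with a variable of order $\gamma$ on the three-dimensional cone $\cT_5$ and apply Lemma \ref{lem:double} $j$ times. The result has order $1+\alpha$ on a cone of dimension $3+j\leq d$. For the largest exponent we start with $X^0$, so the result is uniform on three points.
\end{proof}

\begin{thebibliography}{}

\bibitem[Barden and Le(2018)]{BardenLe2018}
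Barden, D. and H.~Le (2018).
The logarithm map, its limits and Fr\'echet means in orthant spaces.
{\em Proceedings of the London Mathematical Society\/}~{\em 117\/}(4), 751--789.

\bibitem[Barden et~al.(2013)]{BLO2013}
Barden, D., H.~Le, and M.~Owen (2013).
Central limit theorems for Fr\'echet means in the space of phylogenetic trees.
{\em Electronic Journal of Probability\/}~{\em 18\/}(25), 1--25.

\bibitem[Billera et~al.(2001)]{BHV2001}
Billera, L., S.~Holmes, and K.~Vogtmann (2001).
Geometry of the space of phylogenetic trees.
{\em Advances in Applied Mathematics\/}~{\em 27\/}(4), 733--767.

\bibitem[Bridson and Haefliger(1999)]{BH1999}
Bridson, M.~R. and A.~Haefliger (1999).
{\em Metric Spaces of Non-Positive Curvature}. Berlin: Springer.

\bibitem[Eltzner and Huckemann(2019)]{EH2019}
Eltzner, B. and S.~F. Huckemann (2019).
A smeary central limit theorem for manifolds with application to high-dimensional spheres.
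{\em Annals of Statistics\/}~{\em 47\/}(6), 3360--3381.

\bibitem[Hotz et~al.(2013)]{Hotz2013}
Hotz, T., S.~Huckemann, H.~Le, J.~S. Marron, J.~Mattingly, E.~Miller, J.~Nolen, M.~Owen, V.~Patrangenaru, and S.~Skwerer (2013).
Sticky central limit theorems on open books.
{\em Annals of Applied Probability\/}~{\em 23\/}(6), 2238--2258.

\bibitem[Huckemann et~al.(2015)]{Kale2015}
Huckemann, S., J.~C. Mattingly, E.~Miller, and J.~Nolen (2015).
Sticky central limit theorems at isolated hyperbolic planar singularities.
{\em Electronic Journal of Probability\/}~{\em 20\/}(78), 1--34.

\bibitem[Jaffe(2026)]{Jaffe2026}
Jaffe, A.~Q. (2026).
Phylogenetic inference and the stickiness of Fr\'echet means, via precise asymptotics of an embedded random walk.
{\em arXiv preprint arXiv:2609.24816\/}.

\bibitem[Lammers et~al.(2023)]{Flavors2023}
Lammers, L., D.~Tran Van, and S.~F. Huckemann (2023).
Sticky flavors.
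{\em arXiv preprint arXiv:2311.08846\/}.

\bibitem[Mattingly et~al.(2023)]{MMT2023}
Mattingly, J.~C., E.~Miller, and D.~Tran (2023).
Central limit theorems for Fr\'echet means on stratified spaces.
{\em arXiv preprint arXiv:2311.09455\/}.

\bibitem[Owen and Provan(2011)]{OwenProvan2011}
Owen, M. and J.~S. Provan (2011).
A fast algorithm for computing geodesic distances in tree space.
{\em IEEE/ACM Transactions on Computational Biology and Bioinformatics\/}~{\em 8\/}(1), 2--13.

\bibitem[Pennec(2019)]{Pennec2019}
Pennec, X. (2019).
Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime.
{\em arXiv preprint arXiv:1906.07418\/}.

\bibitem[Sch\"otz(2025)]{Schoetz2025}
Sch\"otz, C. (2025).
Transformed Fr\'echet means for robust estimation in Hadamard spaces.
{\em arXiv preprint arXiv:2511.06933\/}.

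\bibitem[J.~F. Sturm(2000)]{JSturm2000}
Sturm, J.~F. (2000).
Error bounds for linear matrix inequalities.
{\em SIAM Journal on Optimization\/}~{\em 10\/}(4), 1228--1248.

\bibitem[K.-T. Sturm(2003)]{Sturm2003}
Sturm, K.-T. (2003).
Probability measures on metric spaces of nonpositive curvature.
{\em Contemporary Mathematics\/}~{\em 338}, 357--390.

\bibitem[Ulmer et~al.(2023)]{Ulmer2023}
Ulmer, S., D.~Tran Van, and S.~F. Huckemann (2023).
Exploring uniform finite sample stickiness.
{\em arXiv preprint arXiv:2305.10324\/}.

\end{thebibliography}
\end{document}
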